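# THE LIMITS OF SUFFICIENT SECOND-ORDER CONDITIONS FOR AN ELLIPTIC BOUNDARY CONTROL PROBLEM WITH MIXED CONTROL-STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rösch and Tröltzsch proved a sufficient second-order condition for a semilinear elliptic boundary control problem with a control constraint and a mixed constraint. It uses one Lagrange multiplier and ignores the weakly active mixed constraints. We study how far both features can be improved. A linear-quadratic example shows that their theorem becomes false if the weakly active mixed constraints enter the critical cone. A second example, on the ball of $\mathbb R^N$, needs the order of $\delta^{-(N-1)/2}$ multipliers to certify a minimizer with coercivity margin $\delta$. Both examples rest on a resonance. For $C^{1,1}$ domains, symmetric Lipschitz coefficients and a nondegenerate coupling of control and state, resonance is the only obstruction. In particular, a nonresonant stationary point with the Legendre condition and two different multipliers is then a strict local minimizer. This fails for Hölder coefficients in every dimension $N\ge3$. The proof uses a unique continuation theorem for solutions with bounded conormal derivative that satisfy Dirichlet and Robin conditions on an arbitrary measurable partition of the boundary.

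**Keywords:** Optimal control, mixed control-state constraints, sufficient second-order conditions, nonunique Lagrange multipliers, boundary unique continuation

**AMS subject classification:** 49K20, 90C48, 35B60

## 1. Introduction

We study the minimization of
$$F(y,u)=\int_\Omega f(x,y)\,dx+\int_\Gamma g(x,y,u)\,ds \tag{1.1}$$
subject to the state equation
$$Ay+y=0\ \text{ in }\Omega,\qquad \partial y=b(x,y,u)\ \text{ on }\Gamma, \tag{1.2}$$
and the constraints
$$0\le u,\qquad c\le u+\gamma y\quad\text{a.e. on }\Gamma. \tag{1.3}$$
Here $A=-\operatorname{div}(a\nabla\,\cdot\,)$, and $\partial$ is the outward conormal derivative.

Rösch and Tröltzsch [19] derived quadratic growth for this problem from coercivity of the Hessian of the Lagrangian on a subspace defined by strongly active sets. They assume a condition (R), which requires an auxiliary Robin problem to be uniquely solvable. Two questions arise from their paper. First, they add a sign condition for weakly active control constraints, but not for weakly active mixed constraints, because a remainder term interferes [19, Section 5]. Can that sign condition be added? Second, they note that multipliers need not be unique, and they work with a fixed one. What is gained by using all of them?

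Sharper conditions have since been obtained in other settings. We refer to Casas and Tröltzsch [9] for control constraints and to Son, Kien, and Rösch [20] for boundary control with a single two-sided mixed constraint. For distributed control under both constraints (1.3), Alt, Griesse, Metla, and Rösch [3] obtain unique multipliers by separating the active sets. Without uniqueness, the general theory takes a supremum over all multipliers, see Bonnans and Shapiro [7] and Wachsmuth [21]. This cannot be avoided even in finite dimensions, as the example of Anitescu [4] shows.

We answer both questions without separating the active sets. The sign condition cannot be added under the hypotheses of [19], even for a linear state equation, where the remainder vanishes. The number of multipliers needed is unbounded. For regular coefficients and nondegenerate coupling, however, both effects require that constraints are active almost everywhere and that a Robin problem is resonant. Outside this case we prove an alternative: *either the multiplier is unique, or there is no nonzero critical direction.* Nothing similar holds in finite dimensions, where a constraint can simply be repeated.

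If the inactive set has an interior point, the alternative follows at once from uniqueness in the Cauchy problem. But the sets in question are only measurable. In the plane, Cauchy data on a set of positive measure still determine solutions of sufficiently regular equations, see Baratchart, Bourgeois, and Leblond [6]. For $N\ge3$ this is false, by Bourgain and Wolff [8] and Wang [22]. Uniqueness is restored by a Dirichlet condition on an open boundary portion (Lin [16], Adolfsson and Escauriaza [1]) or by a Robin condition on such a portion (Li [15]). We need it when the two conditions are mixed on arbitrary measurable sets. This is Theorem 3.4, which appears to be new.

Section 2 states the results. Section 3 treats unique continuation, Section 4 proves the positive results, and Section 5 constructs the examples. Extensions follow in Section 6.

We write $\|\cdot\|$ for the norm of $L^2(\Gamma)$ and $|E|$ for surface measure. A bar, as in $\bar b_u$, denotes evaluation at an admissible reference pair $(\bar y,\bar u)$. Throughout we assume (H1) and (H2). These are the hypotheses of [19] with bounded instead of integrable majorants.

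**(H1)** $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded Lipschitz domain with boundary $\Gamma$. The matrix $a$ is bounded, measurable and uniformly elliptic. Moreover $c,\gamma\in C(\Gamma)$ and $\gamma\ge0$.

**(H2)** The functions $f,g,b$ are measurable in $x$ and $C^2$ in $(y,u)$, and $b_y\le0$. On bounded sets of $(y,u)$, these functions and their first two derivatives are bounded and uniformly continuous in $(y,u)$, uniformly in $x$.

The next assumption is used only where it is stated.

**(H3)** $\Gamma$ is of class $C^{1,1}$, $a$ is symmetric and Lipschitz, and $\gamma\bar b_u\ne0$ a.e. on $\Gamma$.

## 2. Optimality conditions and main results

Controls belong to $L^\infty(\Gamma)$ and states to $Y=H^1(\Omega)\cap C(\bar\Omega)$. A *multiplier* is a triple $\lambda=(p,\mu_1,\mu_2)\in Y\times L^\infty(\Gamma)^2$ with
$$\begin{gathered}A^*p+p=\bar f_y,\qquad \partial_{A^*}p-\bar b_yp=\bar g_y-\gamma\mu_2,\qquad \bar g_u+\bar b_up=\mu_1+\mu_2,\\ \mu_1,\mu_2\ge0,\qquad \mu_1\bar u=\mu_2(\bar u+\gamma\bar y-c)=0.\end{gathered} \tag{2.1}$$
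We assume that $\bar u$ is *stationary*, that is, the convex set $\Lambda$ of multipliers is nonempty. For $h\in L^2(\Gamma)$, let $z_h$ solve
$$Az+z=0,\qquad \partial z-\bar b_yz=\bar b_uh. \tag{2.2}$$
The Hessian of the Lagrangian is
$$Q_\lambda(h)=\int_\Omega\bar f_{yy}z_h^2\,dx+\int_\Gamma(\bar g''+p\,\bar b'')[z_h,h]^2\,ds.$$
It is *coercive* on a cone if $Q_\lambda(h)\ge\delta\|h\|^2$ there, for some $\delta>0$. *Quadratic growth* means that there are $\delta_s,\varepsilon>0$ with
$$F(y,u)-F(\bar y,\bar u)\ge\delta_s\|u-\bar u\|^2$$
for all admissible pairs with $\|u-\bar u\|_{L^\infty(\Gamma)}<\varepsilon$.

For measurable $D\subset\Gamma$, let $V(D)$ be the finite-dimensional space of solutions of
$$Av+v=0,\qquad \partial v+\beta_Dv=0,\qquad\text{where }\beta_D=-\bar b_y+\chi_D\gamma\bar b_u. \tag{2.3}$$
If $\bar b_u\ge0$, then $V(D)=\{0\}$ for all $D$.

**Weakly active constraints.** Fix $\lambda\in\Lambda$ and $\delta_1,\delta_2>0$. The strongly and weakly active sets of [19] are
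$$\begin{aligned}A_1&=\{\mu_1\ge\delta_1\},& W_1&=\{\mu_1>0\}\setminus(A_1\cup A_2),\\ A_2&=\{\mu_2\ge\delta_2\}\setminus A_1,\quad& W_2&=\{\mu_2>0\}\setminus(A_1\cup A_2\cup W_1).\end{aligned}$$
We put
$$\begin{aligned}K_0&=\{h\in L^\infty(\Gamma):\ h=0\text{ on }A_1,\ \ h+\gamma z_h=0\text{ on }A_2\},\\ K&=\{h\in K_0:\ h\ge0\text{ on }W_1,\ \ h+\gamma z_h\ge0\text{ on }W_2\}.\end{aligned}$$
Condition (R) reads $V(A_2)=\{0\}$. By [19, Theorem 2.3], (R) and coercivity on $K_0$ imply quadratic growth. By [19, Corollary 5.1], the inequality on $W_1$ may be added. The one on $W_2$ may not.

**Theorem 2.1.** *For every $N\ge2$ there is a linear-quadratic problem (1.1)–(1.3) on the unit ball, with $A=-\Delta$ and a strictly feasible control, that has a stationary point $\bar u$ and a multiplier $\lambda$ with the following properties. For all $\delta_1>0$ and $\delta_2\in(0,1]$, condition (R) holds and $Q_\lambda(h)=\|h\|^2$ on $K\ne\{0\}$. Yet $\bar u$ is not locally optimal in $L^\infty(\Gamma)$.*

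The next result shows what can be achieved. Its first case removes (R) from [19, Theorem 2.3].

**Theorem 2.2.** *Quadratic growth holds in each of the following cases:*

(i) *$Q_\lambda$ is coercive on $K_0$;*

(ii) *$Q_\lambda$ is coercive on $K$, and $V(A_2\cup W_2)=\{0\}$;*

(iii) *$Q_\lambda$ is coercive on $K$, (H3) holds, and $\{\mu_1=\mu_2=0\}$ has positive measure.*

**Several multipliers.** For every $\lambda\in\Lambda$, (2.1) and (2.2) give
$$F'(\bar y,\bar u)(z_h,h)=\int_\Gamma\mu_1h+\mu_2(h+\gamma z_h)\,ds. \tag{2.4}$$
The *critical cone* $\mathcal C$ consists of all $h\in L^2(\Gamma)$ for which (2.4) vanishes, $h\ge0$ on $\{\bar u=0\}$, and $h+\gamma z_h\ge0$ on $\{\bar u+\gamma\bar y=c\}$.

A nonempty family $\Lambda'\subset\Lambda$ is *certifying* if for each $h\in\mathcal C\setminus\{0\}$ there is $\lambda\in\Lambda'$ with $Q_\lambda(h)>0$. A multiplier satisfies the *Legendre condition* if, for some $\nu,\delta_1,\delta_2>0$,
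$$\bar g_{uu}+p\,\bar b_{uu}\ge\nu\quad\text{a.e. outside }A_1\cup A_2.$$
The following criterion is of a standard type, cf. [7, 9].

**Proposition 2.3.** *If there is a certifying family whose members satisfy the Legendre condition, then quadratic growth holds.*

Let $M_i$ be the essential union of the sets $\{\mu_i>0\}$ over all $\lambda\in\Lambda$. Up to a null set, it is the union of countably many of them.

**Definition 2.4.** The point $\bar u$ is *resonant* if $M_1$ and $M_2$ partition $\Gamma$ up to null sets and $V(M_2)\ne\{0\}$. Its *multiplicity* is then $\dim V(M_2)$.

In particular, $\bar u$ is not resonant if $\bar b_u\ge0$ or if the inactive set has positive measure.

**Theorem 2.5.** (a) *Assume (H3), and let $\bar u$ be nonresonant. Then $\Lambda$ is a singleton or $\mathcal C=\{0\}$.*

(b) *Let $\bar u$ be resonant of multiplicity $m$. Suppose that, for some $\kappa>0$ and $\delta\in(0,1]$,*
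$$\sup_{\lambda\in\Lambda}|Q_\lambda(h)|\le\kappa\|h\|^2\ \text{ on }\operatorname{span}\mathcal C,\qquad \sup_{\lambda\in\Lambda}Q_\lambda(h)\ge\delta\kappa\|h\|^2\ \text{ on }\mathcal C. \tag{2.5}$$
*Then there is a certifying family with at most $C_m\delta^{-(m-1)/2}$ members, where $C_m$ depends only on $m$.*

Part (a) and Proposition 2.3 have the following immediate consequence.

**Corollary 2.6.** *Assume (H3), and let $\bar u$ be nonresonant. If $\Lambda$ is certifying, then so is each single multiplier. If there are two different multipliers and one of them satisfies the Legendre condition, then quadratic growth holds.*

The last assertion places no sign or smallness condition on $f_{yy}$, $g_{yy}$ or $b_{yy}$. Our final theorem shows that these results are sharp.

**Theorem 2.7.** *Let $\Omega$ be the unit ball. There are problems with a strictly feasible control, and stationary points $\bar u$ all of whose multipliers satisfy the Legendre condition, of each of the following kinds.*

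(a) *$N\ge2$ and $\delta\in(0,\frac12)$ are arbitrary, $A=-\Delta$, and the data are polynomials. The point $\bar u$ is resonant of multiplicity $N$, (2.5) holds, and $\bar u$ has quadratic growth. Every $Q_\lambda$ takes negative values on $\mathcal C$. Every certifying family has at least $c_N\delta^{-(N-1)/2}$ members, where $c_N>0$ depends only on $N$.*

(b) *$N\ge3$ is arbitrary, $b=u$, $\gamma=1$, and $a$ is symmetric and Hölder continuous of every order less than one. There are infinitely many multipliers, and $\bar u$ is not locally optimal.*

(c) *$N\ge3$ is arbitrary, $b=u$, $\gamma=1$, and $a$ is symmetric and $C^\infty$. For some multiplier, $\mu_1=\mu_2=1$ on a set of positive measure, and $\bar u$ is not locally optimal.*

Thus Lipschitz continuity cannot be weakened to Hölder continuity in Corollary 2.6. Nor can nonuniqueness be replaced by an overlap of the two constraints.

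## 3. Auxiliary results

In this section $\Gamma$ is $C^{1,1}$ and $a$ is symmetric and Lipschitz. A *solution* is a function $v\in H^1(\Omega)$ with $Av+v=0$. By classical interior unique continuation, a nonzero solution does not vanish on any nonempty open subset of $\Omega$. We quote a special case of [15, Theorem 1.1(b)].

**Lemma 3.1.** *Let $v$ be a nonzero solution with $\partial v+\beta v=0$ on a relatively open set $\mathcal O\subset\Gamma$, where $\beta\in L^\infty(\mathcal O)$. Then $\{v=0\}\cap\mathcal O$ has Hausdorff dimension at most $N-2$, hence surface measure zero.*

**Lemma 3.2.** *If $v$ is a solution with $\partial v=\phi\in L^\infty(\Gamma)$, then $v\in C(\bar\Omega)$ and*
$$\|v\|_{H^1(\Gamma)}\le C\|\phi\|,\qquad |\nabla v(x)|\le C\|\phi\|_{L^\infty(\Gamma)}\big(1+|\log\operatorname{dist}(x,\Gamma)|\big).$$
*If $\phi$ is Lipschitz, then $v\in H^2(\Omega)$.*

*Proof.* For continuity see [19, Lemma 3.1], and for $H^2$-regularity see [14, Chapter 2]. The first estimate is the Rellich inequality for $H^2$-solutions, and it extends by approximation.

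For $N\ge3$, the Neumann function obeys the De Giorgi–Moser bound $|G(x,\xi)|\le C|x-\xi|^{2-N}$. Away from $\xi$ it solves the homogeneous conormal problem, so the Schauder estimate gives $|\nabla_xG(x,\xi)|\le C|x-\xi|^{1-N}$. Integration over $\xi\in\Gamma$ yields the second estimate. For $N=2$, apply this argument on $\Omega\times(\mathbb R/\mathbb Z)$. $\square$

We next record a Carleman estimate with a convex weight. The method is classical, but we need the precise form of the boundary term.

Let $M$ be $\mathbb R^{N-1}$ or the upper half of the unit sphere of $\mathbb R^N$. Give $\mathcal Z=(s_0,\infty)\times M$ the product metric, with first coordinate $s$ and $e=\nabla s$. Let $\alpha$ be a Lipschitz field of symmetric endomorphisms such that $\alpha e$ is tangent to $\Sigma=(s_0,\infty)\times\partial M$. Put
$$LU=\operatorname{div}(\alpha\nabla U)-k^2U,\qquad\text{with a constant }0\le k\le N.$$
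On $\Sigma$, let $\partial U$ denote the conormal derivative and $\nabla_\Sigma U$ the tangential gradient.

**Lemma 3.3.** *There are $\varepsilon_0,C>0$, depending only on $N$, with the following property. Suppose that $\Phi=\Phi(s)$ is smooth and that, on $\mathcal Z$,*
$$\Phi'\ge1/\varepsilon_0,\quad 0<\Phi''\le\Phi',\quad|\Phi'''|\le\Phi'',\quad|\alpha-\mathrm{Id}|\le\varepsilon_0,\quad|\nabla\alpha|\,\Phi'\le\varepsilon_0\Phi''. \tag{3.1}$$
*Then every $U\in H^2(\mathcal Z)$ with compact support in $(s_0,\infty)\times\bar M$ satisfies*
$$\int_{\mathcal Z}\Phi''\big(|\nabla U|^2+\Phi'^2U^2\big)e^{2\Phi}\le C\int_{\mathcal Z}|LU|^2e^{2\Phi}+C\int_\Sigma\Phi'|\partial U|\big(|\nabla_\Sigma U|+\Phi'|U|\big)e^{2\Phi}. \tag{3.2}$$

*Proof.* Put $v=e^\Phi U$, $X=\Phi'\alpha e$, $\omega=\Phi'^2\langle\alpha e,e\rangle-k^2$, and
$$P_1v=\operatorname{div}(\alpha\nabla v)+\omega v,\qquad P_2v=2Xv+2\Phi''v.$$
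Since $e$ is parallel, (3.1) gives
$$\nabla X=\Phi''(e\otimes e+O(\varepsilon_0)),\quad \omega=\Phi'^2(1+O(\varepsilon_0)),\quad X\omega=2\Phi'^2\Phi''(1+O(\varepsilon_0)).$$
Moreover $P_1v-P_2v=e^\Phi LU+(\operatorname{div}X-2\Phi'')v$.

We integrate by parts and use that $X$ is tangent to $\Sigma$:
$$\begin{aligned}-\int_{\mathcal Z} P_1v\,P_2v+\int_\Sigma\partial v\,P_2v={}&\int_{\mathcal Z}2\langle\nabla_{\alpha\nabla v}X,\nabla v\rangle+(2\Phi''-\operatorname{div}X)\langle\alpha\nabla v,\nabla v\rangle-\langle(\nabla_X\alpha)\nabla v,\nabla v\rangle\\&+\int_{\mathcal Z}2\Phi'''v\langle\alpha e,\nabla v\rangle+(X\omega+\omega\operatorname{div}X-2\Phi''\omega)v^2.\end{aligned}$$
The right-hand side equals
$$\int_{\mathcal Z}2\Phi''v_s^2+(1+O(\varepsilon_0))\int_{\mathcal Z}\Phi''(|\nabla v|^2+\Phi'^2v^2).$$
On the other hand,
$$-2P_1v\,P_2v\le(P_1v-P_2v)^2\le2e^{2\Phi}|LU|^2+C\varepsilon_0\Phi''\Phi'^2v^2.$$
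On $\Sigma$ we have $\partial v=e^\Phi\partial U$ and $|P_2v|\le Ce^\Phi\Phi'(|\nabla_\Sigma U|+\Phi'|U|)$. For small $\varepsilon_0$ this proves (3.2), because $e^\Phi|\nabla U|\le|\nabla v|+\Phi'|v|$. $\square$

**Theorem 3.4.** *Let $\beta\in L^\infty(\Gamma)$, and let $q$ be a nonzero solution with $\partial q\in L^\infty(\Gamma)$ and*
$$q\,(\partial q+\beta q)=0\quad\text{a.e. on }\Gamma. \tag{3.3}$$
*Then $Z=\{x\in\Gamma:q=\partial q=0\}$ has measure zero.*

*Proof.* Suppose that $Z$ has a density point. By [1], see also [15, Section 2], there are $C^{1,1}$ coordinates near this point in which $\Omega$ is $\{x_N>0\}$ and $a_{iN}=0$ on $\{x_N=0\}$ for $i<N$. After a translation and a block diagonal linear map, the point is the origin and $a(0)=\mathrm{Id}$. The new matrix $a$ is symmetric and Lipschitz. The zero-order term and the conormal derivative acquire positive bounded factors. We write $B_r^+(\xi)$ for half-balls centered on $\{x_N=0\}$, and $B_r^+=B_r^+(0)$.

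We show that $q$ vanishes at the origin to infinite order, then that it decays exponentially there, and finally that $q=0$.

**(i) Vanishing to infinite order.** By (3.3), $|\partial q|\le C|q|$ a.e. on $\{q\ne0\}$. We may therefore test with $\zeta^2(q^\pm)^j$, where $\zeta$ is a cutoff and $j\ge1$, and absorb the boundary term by the trace inequality. The Caccioppoli inequality and Moser iteration give
$$r\|\nabla q^\pm\|_{L^2(B_r^+(\xi))}+r^{N/2}\sup_{B_r^+(\xi)}q^\pm\le C\|q^\pm\|_{L^2(B_{2r}^+(\xi))}. \tag{3.4}$$

We produce half-balls on which $q$ has constant sign by the iteration of De Silva and Savin [10]; compare [13] for Dirichlet data. Let $r,\eta>0$ be small, $0<\vartheta\le1/8$ and $m>0$. Suppose that
$$q\ge m\ \text{ on }B_r^+(\xi)\cap\{x_N\ge\vartheta r\},\qquad q\ge-\eta m\ \text{ on }B_r^+(\xi). \tag{3.5}$$
The nonnegative function $q+\eta m$ solves the equation with a right-hand side $O(\eta m)$. The interior Harnack inequality at scale $\vartheta r$ gives
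$$q\ge(2c_0-C\eta)m\quad\text{on }B_{r/2}^+(\xi)\cap\{x_N\ge\vartheta r/2\},$$
with $c_0,C>0$ independent of $\vartheta$. Fix $\eta\le c_0/C$.

In $B_r^+(\xi)$, the function $q^-$ vanishes for $x_N\ge\vartheta r$. So (3.4) gives $q^-\le C\vartheta^{1/2}\eta m$ on $B_{r/2}^+(\xi)$. Fix $\vartheta$ with $C\vartheta^{1/2}\le c_0$. Then (3.5) holds with $(r/2,c_0m)$ in place of $(r,m)$. By iteration, (3.5) implies that $q(\xi+te_N)>0$ for $0<t<r$.

Put $H(r)=\sup_{B_r^+}|q|>0$. Assume that $H(4r_j)\le CH(r_j)$ for some sequence $r_j\to0$. By (3.4), a subsequence of $q_j=q(r_j\,\cdot)/H(4r_j)$ converges weakly in $H^1(B_2^+)$, strongly in $L^2(B_2^+)$ and locally uniformly to a nonzero harmonic function $q_\infty$. Its trace on $\{x_N=0\}$ vanishes, because $0$ is a density point of $Z$.

By odd reflection, the normal derivative of $q_\infty$ is nonzero at some point $\xi$ of the flat boundary. After a change of sign, $q_\infty\ge c_1x_N$ on some $B_{4\rho}^+(\xi)\subset B_2^+$, with $c_1>0$. By (3.4), $q_j^-\to0$ uniformly on $B_{2\rho}^+(\xi)$. For large $j$, the rescaled form of (3.5) thus holds with radius $\rho$ at every boundary point within distance $\rho$ of $\xi$. Hence $q>0$ in $B^+_{\rho r_j}(r_j\xi)$.

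By Hopf's lemma, $v=q-c_2x_N$ is positive in $B^+_{\rho r_j/2}(r_j\xi)$ for some $c_2>0$ depending on $j$. Also $\operatorname{div}(a\nabla v)$ is bounded. For a cutoff $\zeta\ge0$ in this ball, testing with $\zeta(1-v/\varepsilon)^+$ gives
$$\int_{\{x_N=0\}}\zeta\,(1-v/\varepsilon)^+\,\partial v\le\int\big(a\nabla v\cdot\nabla\zeta+\zeta\operatorname{div}(a\nabla v)\big)(1-v/\varepsilon)^+.$$
The right-hand side tends to zero with $\varepsilon$. So $\partial q\le-c_2a_{NN}<0$ at almost every boundary zero of $q$ in this ball. Thus $Z$ meets the ball in a null set for all large $j$, which contradicts the choice of the origin.

Therefore $H(r)/H(4r)\to0$. With (3.4), we obtain
$$H(r)+\|\nabla q\|_{L^2(B_r^+)}=O(r^j)\quad\text{for every }j. \tag{3.6}$$

**(ii) Exponential decay.** We remove $\beta$ by the substitution of [15]. Let $\Psi$ be the solution with $\partial\Psi=\beta$, and put $w=e^\Psi q$. Then $\partial w=e^\Psi(\partial q+\beta q)$. The tangential gradient of $w\in H^1(\Gamma)$ vanishes a.e. on $\{w=0\}$. Hence (3.3) gives
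$$|\partial w|\,(|w|+|\nabla_\Gamma w|)=0\quad\text{a.e. on }\Gamma. \tag{3.7}$$
In the original coordinates,
$$-Aw=2a\nabla\Psi\cdot\nabla w+(1+\Psi-a\nabla\Psi\cdot\nabla\Psi)w.$$
Put $\ell=\log(1/x_N)$. Near the origin, Lemma 3.2 yields
$$|\nabla w|\le C\ell,\qquad|\operatorname{div}(a\nabla w)|\le C(\ell|\nabla w|+\ell^2|w|).$$

Write $x=e^{-s}\theta$ with $\theta$ in the upper hemisphere. Put $k=(N-2)/2$ and $U=e^{-ks}w$. Let $\alpha$ be $a$ transported to the cylinder by this conformal map. Then $|\alpha-\mathrm{Id}|+|\nabla\alpha|\le Ce^{-s}$, and $\alpha e$ is tangent to $\Sigma$. With $\varrho=e^{-s}\ell\le1+\log(1/\theta_N)$, we have
$$|LU|\le C\big(\varrho|\nabla U|+(\varrho+\varrho^2)|U|\big),\qquad|U|+|\nabla U|+|LU|\le C\big(1+\log(1/\theta_N)\big)^2. \tag{3.8}$$

Estimate (3.2) applies to $\chi(s)U$ for every cutoff $\chi$. To see this, approximate $\partial q$ and $\beta$ boundedly and a.e. by Lipschitz functions. By Lemma 3.2 and [19, Lemma 3.1], the associated solutions lie in $H^2(\Omega)$ and converge uniformly, in $W^{1,4}(\Omega)$ and in $H^1(\Gamma)$. Hence all terms of (3.2) converge. By (3.7), the boundary term vanishes in the limit.

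For large $s_0$, put $t=s-s_0$ and choose
$$\tau=e^{7s_0/4},\qquad\Phi'=\tau(2-e^{-t/2}),\qquad\Phi(s_0)=0.$$
Then $\Phi''=\frac\tau2e^{-t/2}$, and (3.1) holds. The constants below do not depend on $s_0$.

Consider the thin layer $\mathcal B=\{\ell>10\tau(1+t)\}$. Outside $\mathcal B$,
$$\varrho^2\le100\,\tau^2e^{-2s_0}(1+t)^2e^{-2t}\le Ce^{-s_0/4}\Phi''.$$
There (3.8) gives $|LU|^2\le Ce^{-s_0/4}\Phi''(|\nabla U|^2+\Phi'^2U^2)$, which can be absorbed in (3.2). On $\mathcal B$,
$$e^{2\Phi}\le e^{4\tau t}\le e^{\ell/2-\tau(1+t)}\le\theta_N^{-1/2}e^{-t/2}.$$
Hence $\int_{\mathcal B}|LU|^2e^{2\Phi}\le C$ by (3.8).

Take $\chi=1$ for $1\le t\le t_1$, with support in $0<t<t_1+1$. The slab $0<t<1$ contributes at most $Ce^{2\Phi(s_0+1)}$ to the right-hand side of (3.2). The slab $t_1<t<t_1+1$ contributes a term that tends to zero as $t_1\to\infty$. This follows from (3.6), (3.8) and Hölder's inequality, since $\Phi\le2\tau t$. We conclude that
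$$\int_{\{t>2\}}U^2\le Ce^{2\Phi(s_0+1)-2\Phi(s_0+2)}\le Ce^{-2\tau}.$$
This holds for all large $s_0$. Together with (3.4), it gives some $c_3>0$ such that, for small $r$,
$$\|q\|_{H^1(B_r^+)}\le C\exp(-c_3r^{-7/4}). \tag{3.9}$$

**(iii) Conclusion.** This step is a variable-coefficient form of a uniqueness theorem for harmonic functions, cf. Rao [18]. Put $\xi=x/|x|^2$, $s=\xi_N$ and $U(\xi)=q(x)$. The half-space $\{s>s_0\}$ corresponds to a small ball tangent to the boundary at the origin. With $R=\mathrm{Id}-2\xi\otimes\xi/|\xi|^2$ and $\alpha=RaR$, we have
$$|\alpha-\mathrm{Id}|\le C/s,\qquad|\nabla\alpha|\le C/s^2,\qquad|\operatorname{div}(\alpha\nabla U)|\le Cs^{-1}(|\nabla U|+|U|).$$

We use Lemma 3.3 with $M=\mathbb R^{N-1}$, $k=0$ and $\Phi=\tau s^{3/2}$. If $s_0$ is fixed and large, then for all $\tau\ge1$ condition (3.1) holds and the lower-order terms can be absorbed. By (3.9), $U$ and $\nabla U$ decay like $\exp(-c|\xi|^{7/4})$ in the mean. A cutoff at infinity can therefore be removed. Cutting off in $s_0<s<s_0+1$, we get
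$$\int_{\{s>s_0+2\}}U^2\le Ce^{2\Phi(s_0+1)-2\Phi(s_0+2)}\to0\qquad(\tau\to\infty).$$
Thus $q$ vanishes on an open set, a contradiction. $\square$

## 4. Proofs of the positive results

Put $Sh=z_h|_\Gamma$. The operators $S$ and $S^*$ are compact in $L^2(\Gamma)$. They raise every integrability exponent $r\ge2$ by a fixed amount, and they map $L^r(\Gamma)$ into $L^\infty(\Gamma)$ for $r>N-1$ [19, Section 3].

Let $(y,u)$ be admissible and $h=u-\bar u\ne0$. We use the standard expansions, see [19, Sections 2 and 4]. As $\|h\|_{L^\infty}\to0$, we have $\|y-\bar y\|_{L^\infty}\le C\|h\|_{L^\infty}$, $\|y-\bar y-z_h\|=o(\|h\|)$, and
$$F(y,u)-F(\bar y,\bar u)=J_\lambda(u)+\tfrac12Q_\lambda(h)+o(\|h\|^2), \tag{4.1}$$
where
$$J_\lambda(u)=\int_\Gamma\mu_1h+\mu_2\big(h+\gamma(y-\bar y)\big)\,ds.$$
Both summands of this integrand are nonnegative.

For $A_2\subset D\subset\Gamma\setminus A_1$, put $T=\mathrm{Id}+\chi_D\gamma S$ and $w=h+\chi_D\gamma(y-\bar y)$. Then $\|w-Th\|=o(\|h\|)$ and, with some $c_0>0$,
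$$J_\lambda(u)\ge\min(\delta_1,\delta_2)\|w\|_{L^1(A_1\cup A_2)}\ge\frac{c_0}{\|h\|_{L^\infty}}\|w\|^2_{L^2(A_1\cup A_2)}. \tag{4.2}$$

*Proof of Theorem 2.2.* In case (i), let $W=\emptyset$ and $D=A_2$. Otherwise let $W=W_1\cup W_2$ and $D=A_2\cup W_2$. Put $G=A_1\cup A_2\cup W$ and define $R:L^2(\Gamma)\to L^2(G)$ by $Rh=(Th)|_G$. On $L^2(G)$ this is a compact perturbation of the identity, so $R$ has closed range.

In cases (ii) and (iii), $R$ is onto. In case (ii), $Th=0$ implies $z_h\in V(D)$ and hence $h=0$, so $T$ is invertible. In case (iii), suppose that $T^*\eta=0$ and $\eta=0$ outside $G$. Let $q$ solve
$$Aq+q=0,\qquad\partial q-\bar b_yq=-\chi_D\gamma\eta.$$
Then $T^*\eta=0$ says that $\eta=\bar b_uq$. Hence $q\in V(D)$, and $q=0$ on $\Gamma\setminus G=\{\mu_1=\mu_2=0\}$. Lemma 3.1 gives $q=0$, so $\eta=0$.

Define $\phi=Th$ on $A_1\cup A_2$ and $\phi=\min(Th,0)$ on $W$. In all three cases, $\phi$ is in the range of $R$. Let $h_1$ be the solution of $Rh_1=\phi$ of least norm. Then $h_1=R^*\eta$ with $RR^*\eta=\phi\in L^\infty(G)$. Bootstrapping shows that $\eta$ and $h_1$ are bounded.

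Consequently $h-h_1$ lies in $K_0$ in case (i), and in $K$ otherwise. Since $w\ge0$ on $W$,
$$\|h_1\|\le C\|w\|_{L^2(A_1\cup A_2)}+o(\|h\|).$$
Coercivity and Young's inequality give $Q_\lambda(h)\ge\frac\delta2\|h\|^2-C\|h_1\|^2$. By (4.1) and (4.2),
$$F(y,u)-F(\bar y,\bar u)\ge\Big(\frac{c_0}{\|h\|_{L^\infty}}-C\Big)\|w\|^2_{L^2(A_1\cup A_2)}+\Big(\frac\delta4-o(1)\Big)\|h\|^2.$$
This proves quadratic growth. $\square$

*Proof of Proposition 2.3.* Otherwise there are admissible $u_j=\bar u+h_j$ with $\|h_j\|_{L^\infty}\to0$ and $F(y_j,u_j)-F(\bar y,\bar u)<\|h_j\|^2/j$. We may assume that $v_j=h_j/\|h_j\|\rightharpoonup v$. For every $\lambda$, (4.1) gives
$$J_\lambda(u_j)=O(\|h_j\|^2),\qquad\limsup Q_\lambda(v_j)\le0.$$
The sign conditions pass to the limit, and (2.4) vanishes at $v$. So $v\in\mathcal C$.

Choose $\lambda$ in the family, with $Q_\lambda(v)>0$ if $v\ne0$. By (4.2) and compactness of $S$, $v_j\to v$ strongly on $A_1\cup A_2$. The associated linearized states converge strongly as well. Hence the Legendre condition yields
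$$0\ge Q_\lambda(v)+\nu\limsup\|v_j-v\|^2.$$
This is impossible both for $v\ne0$ and for $v=0$. $\square$

*Proof of Theorem 2.5.* (a) Suppose that $\lambda\ne\lambda'$ are multipliers and that $0\ne h\in\mathcal C$. Put
$$E=M_1\cap M_2,\qquad I=\Gamma\setminus(M_1\cup M_2),\qquad\beta=\beta_{M_2}.$$
The function $z=z_h$ is nonzero, because $\bar b_uh\ne0$. By (2.4), $h=0$ on $M_1$ and $h+\gamma z=0$ on $M_2$. With (2.2) and $\gamma\ne0$, this gives
$$\partial z+\beta z=0\ \text{ a.e. on }\Gamma\setminus I,\qquad z=\partial z=0\ \text{ a.e. on }E. \tag{4.3}$$

Put $q=p-p'$ and $\nu_i=\mu_i-\mu_i'$. By (2.1),
$$Aq+q=0,\qquad\partial q-\bar b_yq=-\gamma\nu_2,\qquad\bar b_uq=\nu_1+\nu_2.$$
Thus $\partial q$ is bounded. Also $q\ne0$, since otherwise $\nu_1=\nu_2=0$. As $\nu_i=0$ outside $M_i$, we obtain
$$\partial q+\beta q=0\ \text{ a.e. on }\Gamma\setminus E,\qquad q=\partial q=0\ \text{ a.e. on }I. \tag{4.4}$$

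The set $\mathcal O=\{x\in\Gamma:q(x)\ne0\}$ is relatively open, and it meets $I$ in a null set. By (4.3), $z$ satisfies a Robin condition on $\mathcal O$. Lemma 3.1 now shows that $|E\cap\mathcal O|=0$. By (4.4), $q$ therefore satisfies (3.3), and Theorem 3.4 gives $|I|=0$.

But then $z\in V(M_2)$ by (4.3). Lemma 3.1, applied on all of $\Gamma$, gives $|E|=0$. So $\bar u$ is resonant, contrary to the assumption.

(b) We may assume $\mathcal C\ne\{0\}$. Each $h\in\mathcal C$ equals $-\chi_{M_2}\gamma z_h$, with $z_h\in V(M_2)$. So $X=\operatorname{span}\mathcal C$ has dimension at most $m$.

Let $\mathcal R$ be the closure of the convex set of forms $Q_\lambda/\kappa+2\|\cdot\|^2$ on $X$. It is compact, and $n(h)=\max_{R\in\mathcal R}R(h)^{1/2}$ is a norm between $\|h\|$ and $\sqrt3\|h\|$.

By Dudley [11], a convex body in the Euclidean unit ball of dimension at most $m$ is contained in a polytope with at most $C_m\varepsilon^{-(m-1)/2}$ facets that lies within distance $\varepsilon$ of the body. Apply this to the unit ball of $n$. We obtain that many nonzero linear forms $l_j$ with
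$$(1+2\varepsilon)^{-2}n^2\le\max_jl_j^2\le n^2.$$
The minimax theorem on $\{l_j=1\}\times\mathcal R$ provides $R_j\in\mathcal R$ with $R_j\ge l_j^2$.

Take $\varepsilon=\delta/10$. For $h\in\mathcal C$ with $\|h\|=1$, we get
$$\max_jR_j(h)\ge(2+\delta)(1+\delta/5)^{-2}>2.$$
Replacing each $R_j$ by a sufficiently close form $Q_{\lambda_j}/\kappa+2\|\cdot\|^2$ gives a certifying family. $\square$

## 5. Counterexamples

Let $\Omega$ be the unit ball. For $-\Delta+1$, the Dirichlet-to-Neumann map multiplies spherical harmonics of degree $j$ by
$$\sigma_j=\min_{\varphi(1)=1}\int_0^1\Big(\varphi'^2+\frac{j(j+N-2)}{r^2}\varphi^2+\varphi^2\Big)r^{N-1}dr.$$
These numbers are positive and increase strictly to infinity. Without the last term the minimum would be $j$, so $\sigma_1>1$.

The first two examples use $A=-\Delta$, $f=0$, $\gamma=1$, $\bar u=1$, and
$$b=-\sigma_1u+\tfrac12\sigma_1\rho(x)(u-1)^2,\qquad c=1-\sigma_1/\sigma_0,$$
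with a polynomial $\rho$. Then $\bar y=-\sigma_1/\sigma_0$ on $\Gamma$. The mixed constraint is active everywhere, and the control constraint is inactive. We abbreviate the slack $u+y-c$ by $w$.

The operator $T=\mathrm{Id}+S$ is self-adjoint with eigenvalues $1-\sigma_1/\sigma_j$. Its kernel consists of the functions $h_\xi(x)=\xi\cdot x$, $\xi\in\mathbb R^N$. Since $T1<0$, the control $1-t$ is strictly feasible for small $t>0$.

*Proof of Theorem 2.1.* As in Dunn's example [12], the descent will come from perturbations concentrated where the multiplier is small. Here resonance removes them from $K$, although the thresholds are positive.

Let $\rho=0$ and
$$g=\mu w-\tfrac12w^2+\tfrac12(y-\bar y)^2,\qquad\mu(x)=\begin{cases}x_1,&x_1>0,\\1,&x_1\le0.\end{cases}$$
Then $\lambda=(0,0,\mu)$ is a multiplier, and $Q_\lambda(h)=\|z_h\|^2-\|Th\|^2$. The active sets are
$$A_1=W_1=\emptyset,\qquad W_2=\{0<x_1<\delta_2\},\qquad A_2=\Gamma\setminus W_2.$$

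*Coercivity.* For $h\in K$, the function $Th$ is nonnegative and vanishes where $x_1\le0$. Since $\int_\Gamma x_1Th\,ds=0$, it vanishes everywhere. Hence $K=\ker T$. On this space $z_h=-h$, so $Q_\lambda(h)=\|h\|^2$.

*Condition (R).* Consider the quadratic form
$$\mathfrak q(v)=\int_\Omega(|\nabla v|^2+v^2)\,dx-\sigma_1\int_{A_2}v^2\,ds.$$
If $\int_\Gamma v\,ds=0$, then $\mathfrak q(v)\ge\sigma_1\int_{W_2}v^2\,ds$. If in addition $\mathfrak q(v)=0$, then $v$ is a solution whose trace is linear and vanishes on $W_2$, so $v=0$. Thus $\mathfrak q$ is positive definite on functions with boundary mean zero. Moreover
$$\mathfrak q(1)\le|\Gamma|(1/N-\sigma_1/2)<0.$$
Let $v\in V(A_2)$ have boundary mean $m$. Since $v$ lies in the kernel of the bilinear form, $\mathfrak q(v-m)=m^2\mathfrak q(1)$. This forces $m=0$ and $v=0$.

*Failure of optimality.* For small $t>0$, put $B=\{x\in\Gamma:0<x_1<t^2\}$ and
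$$w_t=t\big(\chi_B+\kappa_t\chi_{\{x_1<0\}}\big).$$
Here $\kappa_t>0$ is chosen so that $\int_\Gamma x_1w_t\,ds=0$, which gives $\kappa_t\le Ct^2|B|$. By symmetry, $w_t\perp\ker T$.

Let $h_t\perp\ker T$ solve $Th_t=w_t$. Bootstrapping gives $\|h_t\|_{L^\infty}\le Ct$. So $\bar u+h_t$ is admissible, with slack $w_t$. Since $w_t/\|w_t\|\rightharpoonup0$ and $S$ is compact, $\|z_{h_t}\|=o(\|w_t\|)$. Finally,
$$\int_\Gamma\mu w_t\,ds\le Ct^3|B|\le Ct\|w_t\|^2.$$
The objective therefore changes by at most $(Ct-\frac12+o(1))\|w_t\|^2<0$. $\square$

*Proof of Theorem 2.7(a).* We realize an effect of the type in [4] inside $\ker T$. Write $\xi=(\xi_1,\xi')$. The map $\rho\mapsto\int_\Gamma\rho(x)(\xi\cdot x)^3ds$ is an injective endomorphism of the homogeneous cubic polynomials, hence onto. Choose $\rho$ so that its image is $\xi_1^3-3\xi_1|\xi'|^2$. Differentiation in a direction $\zeta\in\mathbb R^N$ gives
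$$\int_\Gamma\rho\,h_\zeta h_\xi^2\,ds=\zeta\cdot\omega(\xi),\qquad\omega(\xi)=(\xi_1^2-|\xi'|^2,\,-2\xi_1\xi').$$
Note that $|\omega(\xi)|=|\xi|^2$ and that $\omega$ maps the unit sphere onto itself. Put
$$g=w+\tfrac12\big(1+\|\rho\|_{L^\infty(\Gamma)}\big)w^2-\frac{(1-2\delta)N}{2|\Gamma|}(y-\bar y)^2.$$

System (2.1) becomes
$$-\Delta p+p=0,\qquad\partial p=\sigma_1p,\qquad\mu_1=0,\qquad\mu_2=1-\sigma_1p\ge0.$$
The multipliers are therefore given by $p|_\Gamma=h_\zeta/\sigma_1$ with $|\zeta|\le1$. All of them satisfy the Legendre condition with $\nu=1$. Furthermore $M_1=\emptyset$, $M_2=\Gamma$ and $\mathcal C=\ker T$, so $\bar u$ is resonant of multiplicity $N$. Since $\|h_\xi\|^2=|\Gamma||\xi|^2/N$,
$$Q_\zeta(h_\xi)=\zeta\cdot\omega(\xi)-(1-2\delta)|\xi|^2.$$

Hence $|Q_\zeta(h_\xi)|\le2|\xi|^2$ and $\max_\zeta Q_\zeta(h_\xi)=2\delta|\xi|^2$. This is (2.5), and Proposition 2.3 gives quadratic growth. Each $Q_\zeta$ is negative at those unit vectors $\xi$ with $\zeta\cdot\omega(\xi)\le0$.

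For a certifying family, the caps $\{\theta:|\theta|=1,\ \zeta\cdot\theta>1-2\delta\}$ must cover the unit sphere. Each cap has measure at most $C\delta^{(N-1)/2}$. This proves the lower bound. $\square$

If we take $\rho=0$ in this example, the controls $\bar u+th_\xi$, $\xi\neq0$, are admissible for small $t>0$ and lower the objective. So the last assertion of Corollary 2.6 also fails at resonance.

*Proof of Theorem 2.7(b) and (c).* We use two published constructions.

- Mandache [17] gives a symmetric uniformly elliptic matrix $\tilde a$ on $\mathbb R^3$, Hölder continuous of every order less than one, and a nonzero solution of $\operatorname{div}(\tilde a\nabla v)=0$ that vanishes on a half-space.
- Wang [22], extending [8], gives for $N\ge3$ a nonzero harmonic function $v\in C^1(\bar\Omega)$ such that $v$ and $\nabla v$ vanish on a set $E\subset\Gamma$ with $|E|>0$.

For (c), take Wang's $v$ and $E$, and $\tilde a=\mathrm{Id}$.

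For (b), add dummy variables to Mandache's example and rescale it, so that $v=0$ for $x_1\ge-\frac12$ and $v\not\equiv0$ in $\Omega$. Modify $\tilde a$ in $\{x_1>-\frac12\}$ so that it equals $\mathrm{Id}$ near $x_1=0$, and define it for $x_1>0$ by reflecting the operator. Then $v$ and $v^*(x)=v(-x_1,x')$ are both solutions. They are $C^1$ by Schauder theory. Put $E=\Gamma\cap\{x_1\ge0\}$.

In both cases we introduce the zero-order term as follows. Schauder's fixed point theorem gives a solution $\psi\ge1$ of
$$-\operatorname{div}(\tilde a\nabla\psi)=1/\psi\ \text{ in }\{|x|<2\},\qquad\psi=1\ \text{ on }\{|x|=2\}.$$
It is $C^1$ on $\bar\Omega$, and $C^\infty$ in case (c). Put $a=\psi^2\tilde a$ and $z=v/\psi$. Then
$$\operatorname{div}(a\nabla z)=\psi\operatorname{div}(\tilde a\nabla v)-v\operatorname{div}(\tilde a\nabla\psi)=z.$$
So $Az+z=0$. The functions $z|_\Gamma\ne0$ and $h=\partial z$ are continuous and vanish on $E$.

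Let $b=u$, $\gamma=1$, $f=0$, $\bar u=|h|+|z|$, $c=\bar y|_\Gamma$, and
$$g=\chi_E(2u+y)+\tfrac12(u-\bar u)^2-\tfrac\kappa2(y-\bar y)^2,\qquad\kappa>\|h\|^2/\|z\|^2.$$
The control $\bar u+1$ is strictly feasible by the maximum principle. The triple $(0,\chi_E,\chi_E)$ is a multiplier, and the Legendre condition holds with $\nu=1$.

For $0<t\le1$, the control $\bar u+th$ is admissible. It changes the objective by $\frac12t^2(\|h\|^2-\kappa\|z\|^2)<0$. This proves (c).

In case (b), $q=v^*/\psi$ is another nonzero solution of $Aq+q=0$. Its Cauchy data are bounded and vanish outside $E$. Hence
$$\big(tq,\ \chi_E+t(q+\partial q),\ \chi_E-t\,\partial q\big)$$
satisfies (2.1) for all small $|t|$. $\square$

## 6. Generalizations

The restriction $N\ge3$ in Theorem 2.7(b) is necessary. In the plane, with positive coupling, no regularity beyond (H1) is needed.

**Theorem 6.1.** *Let $N=2$, let $a$ be symmetric, and let $\gamma\bar b_u>0$ a.e. on $\Gamma$. Then $\Lambda$ is a singleton or $\mathcal C=\{0\}$. In particular, the conclusions of Corollary 2.6 hold.*

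*Proof.* We first show that Lemma 3.1 remains true. Near a point of $\mathcal O$, flatten the boundary by a bi-Lipschitz map and reflect evenly. Then $v$ solves a divergence-form equation in a disc. Its potential is a bounded function plus a bounded multiple of arc length on the axis.

On a sufficiently small disc, the same equation has a unique solution $\phi$ with boundary value $1$. It is even, and $\frac12\le\phi\le2$ by scaling and Stampacchia's estimate. The even function $v_1=v/\phi$ solves $\operatorname{div}(\phi^2a\nabla v_1)=0$. Its stream function $v_2$ can be chosen odd, so it vanishes on the axis.

The map $v_1+iv_2$ is quasiregular. It is therefore constant or has isolated zeros [5, Chapters 5 and 16]. It is not identically zero, by interior unique continuation for measurable coefficients in the plane [2]. Hence the zeros of $v$ in $\mathcal O$ are isolated.

Now suppose that there are two multipliers and a nonzero critical direction. The proof of Theorem 2.5(a) yields a nonzero solution $q$ with (3.3). Here $\beta\ge0$, so
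$$\int_\Omega(a\nabla q\cdot\nabla q+q^2)\,dx=-\int_\Gamma\beta q^2\,ds\le0,$$
a contradiction. $\square$

The alternative in Theorems 2.5(a) and 6.1 also holds for the bounded multipliers of the problem with control bounds $u_a\le u\le u_b$, $u_a<u_b$, from [19, Section 5]. Let $\mu_3$ be the multiplier of the upper bound. Replace $\mu_1$ by $\mu_1-\mu_3$, which determines both, and let $M_1$ be the essential union of the sets $\{\mu_1\ne\mu_3\}$. Critical directions still vanish on $M_1$. Thus (4.3), (4.4) and the rest of the argument are unchanged.
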